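\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{url}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Evader Detection and Sweep Time in Spiral Pincer Search:
A Short Proof and Some Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evaders of bounded speed start in a disk of radius $R_0$, and an even number
of sweepers with sensors of length $2r<R_0$ must detect them all. Francos and
Bruckstein proposed a spiral pincer protocol for this task and computed its
duration above a critical speed. We give a short proof of their sweep-time
theorem, including detection, under their conventions on sensor coverage and
inward travel times. One end-game step has to be capped, and the end-game
needs an inequality, which holds for their numerical parameters. The proof
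uses one monotone quantity and one telescoping identity. We also show that
the two conventions cannot be taken literally. The same argument then gives a
protocol that needs neither of them and has no end-game. It sweeps full
sectors, respects the speed limit, and detects all evaders in an explicit time
at every speed above the critical speed for line sensors.
\end{abstract}

\section{Introduction}

\textbf{Motivation.} A team of $n$ sweepers of speed $V_s$ searches for evaders
of speed at most $V_T<V_s$. The evaders know the team's plan, while the team
knows only a disk in which they start. In the protocol of Francos and
Bruckstein \cite{fan}, neighboring sweepers close on each other along
logarithmic spirals, advance inward, and repeat. The main result
\cite[Theorem~2]{fan} says that this detects all evaders in time
$T_{in}+T_{spiral}$, the total of the advances and the sweeps. Its proof
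gives closed forms for both terms. Our aim is to obtain the guarantee and the
closed forms with as little computation as possible.

\textbf{Overview of related research.} Search for moving targets goes back to
the wartime work described by Koopman \cite{koopman}. In the classical trawler
problem \cite{trawler}, a pursuer spirals outward at the radial speed of a
fleeing boat and so must meet it within one turn. McGee and Hedrick
\cite{mcgee} combined spirals and straight segments into guaranteed searches
with disk sensors. Francos and Bruckstein developed pincer sweeps for line
sensors \cite{swarms}, compared them with same-direction sweeps \cite{same},
analyzed spirals for a single formation \cite{spiral}, and considered
fan-shaped sensors in \cite{fan}.

\textbf{Contributions.} Throughout, $n$ is even and $R_0>2r$.
\begin{itemize}
\item Under the conventions of \cite{fan}, stated as (A1) and (A2) below, we
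prove its sweep-time theorem with all the closed forms (Theorem~\ref{t:time}).
If the optional last spiral is used, we cap the preceding advance and need
inequality (\ref{e:star}). That inequality is automatic when $R_0\ge3r$ and
the angle $\gamma$ omitted from each spiral is at most the fan's opening
$2\alpha$.
\item We do not prove that real fans moving at speed $V_s$ achieve the time
given in \cite{fan}. For that protocol the claim is false, as
Section~\ref{s:limits} shows.
\item We prove a version that holds literally (Theorem~\ref{t:real} with
$\gamma=0$). It needs no end-game and uses only the sensors' central lines,
at any speed above the critical speed for $\gamma=0$.
\end{itemize}

\textbf{Paper Organization.} Section~II fixes the model. Section~III determines
what one sweep achieves. Section~IV treats the critical speed, the sweep time,
the end-game and the corrections. Section~V concludes.

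\section{Formulation of the Pincer Search Problem}

An evader is a $V_T$-Lipschitz path $e(t)$ in the plane with $|e(0)|\le R_0$.
It is detected when it lies in a sensor. ``Within $R$'' means at distance at
most $R$ from the origin $O$. A sensor contains its \emph{central line}, a
closed radial segment of length $2r$ whose midpoint is the sweeper. Speed is
measured at this midpoint, turning is unrestricted, and sensors may overlap.

Divide the plane into $n$ equal sectors at $O$, one for each sweeper, and
number the dividing rays consecutively. For $x\ne O$, let $f(x)\in[0,2\pi/n]$
be the angle from $x$ to the nearest even ray. Since $n$ is even, $f$ restricts
on each sector to the polar angle measured from its even side. Neighboring
sweepers move as mirror images. All sweepers therefore have the same distance
$\rho(t)>0$ from $O$ and the same value $\theta(t)$ of $f$.

A sensor has \emph{width} $g$ if it contains every $x\neq O$ with
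$\bigl||x|-\rho\bigr|\le r$ whose direction is within $g/2$ of the sweeper's.
Every sensor has width $0$. A fan of radius $2r$ and half-angle $\alpha$ has
width $2\alpha$ when its apex is at $O$. In a \emph{sweep of width $g$}, the
sensors have width $g$ and $\theta$ runs from $g/2$ to $2\pi/n-g/2$, or back.

Fix $\gamma\in[0,2\pi/n)$. A \emph{spiral sweep} is a sweep of width $\gamma$
with $\dot\rho=V_T$ and $\rho|\dot\theta|=\sqrt{V_s^2-V_T^2}$. The derivative
of $\ln\rho$ with respect to the angle traveled is constant, so the sweep
multiplies $\rho$ by
\begin{equation}
\lambda=\exp\left(\frac{(2\pi/n-\gamma)V_T}{\sqrt{V_s^2-V_T^2}}\right)>1 .
\end{equation}
If it starts from $\rho$, it lasts $\rho(\lambda-1)/V_T$. Successive sweeps
alternate in direction and are separated by inward \emph{advances}, during
which no detections are counted.

The computation in \cite{fan} rests on two conventions, which we formalize as
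follows.

\smallskip\noindent
\textbf{(A1)} The sensors have width $\gamma$ during spiral sweeps, and width
$2\alpha\le2\pi/n$ during the final circular sweep.

\smallskip\noindent
\textbf{(A2)} An advance brings the sweepers to the start of the next sweep in
the time allotted to it, whatever the distance.

\smallskip\noindent
Convention (A1) expresses the premise of \cite{fan} that neighboring fields of
view close the gap between the sweepers. We keep $\gamma$ constant, as the
formulas there do, but allow any value. A fan with $\alpha>\pi/n$ is treated as
one with $\alpha=\pi/n$.

\textbf{Comparison to related research.} The protocol and its recurrence are
due to Francos and Bruckstein, as is the observation that the inner sensor tips
bound the remaining evaders. In \cite{fan,swarms,spiral}, total times are found
by solving a recurrence for the radii, deriving a second one for the sweep
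times, and summing geometric series. Detection is argued through wavefronts and
most dangerous points. We replace the second recurrence and the series by
identity (\ref{e:balance}). We replace the wavefronts by two lemmas, which adapt
the trawler argument \cite{trawler} to a band of radii and to evaders that
turn. No earlier result is used in the proofs.

\section{The Effect of a Single Sweep}

\begin{lem}\label{l:pincer}
An evader that satisfies $\bigl||e(t)|-\rho(t)\bigr|\le r$ throughout a sweep
is detected.
\end{lem}

\begin{proof}
If it visits $O$, then $\rho\le r$ at that moment, so $O$ lies on a central
line. Otherwise $f(e(t))-\theta(t)$ is continuous. Let $g$ be the width of the
sweep. This difference is at least $-g/2$ when $\theta=g/2$, and at most $g/2$
when $\theta=2\pi/n-g/2$. At some moment it therefore lies in $[-g/2,g/2]$, and
the sweeper of the evader's current sector detects it.
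\end{proof}

\begin{lem}\label{l:peel}
Let a spiral sweep of duration $s$ start from $\rho=R-r>0$. An evader that
starts the sweep within $R$ is detected, or ends it with
\[
|e|<R-2r+V_Ts .
\]
\end{lem}

\begin{proof}
Since $\dot\rho=V_T$, the quantity $|e(t)|-\rho(t)$ never increases. It starts
at most $r$. If it ends at least $-r$, it stays in $[-r,r]$, and
Lemma~\ref{l:pincer} applies. Otherwise the evader ends with
$|e|<(R-r+V_Ts)-r$.
\end{proof}

Thus the radius containing the evaders grows at rate $V_T$ and drops by $2r$ at
the end of each sweep.

\section{Analysis of Spiral Pincer Strategies}

\subsection{The Critical Speed}

\begin{thm}\label{t:speed}
Let the sensors have width $\gamma$. Exactly one speed $V_s=V_c>V_T$ satisfies
\begin{equation}\label{e:crit}
(R_0-r)(\lambda-1)=\frac{2rV_s}{V_s+V_T}.
\end{equation}
Let the team alternate spiral sweeps from $\rho=R_0-r$ with radial returns at
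speed $V_s$. If $V_s\ge V_c$, all undetected evaders are within $R_0$ at the
start of every sweep. If $V_s<V_c$ and no sensor reaches closer to $O$ than its
inner tip, this fails at the second sweep.
\end{thm}

\begin{proof}
As $V_s$ runs over $(V_T,\infty)$, the quantity
\[
h=(R_0-r)(\lambda-1)(1+V_T/V_s)
\]
decreases strictly and continuously from $\infty$ to $0$, and (\ref{e:crit})
says $h=2r$. A sweep and a return together last $h/V_T$. By
Lemma~\ref{l:peel} they leave all undetected evaders within $R_0-2r+h$.
Conversely, an evader that runs outward at full speed from radius
$R_0-2r-\varepsilon$ stays inside the inner tips during the sweep. It reaches
$R_0-2r-\varepsilon+h$, which exceeds $R_0$ if $h>2r$ and $\varepsilon$ is
small.
\end{proof}

\subsection{The Sweep Time}

The timetable of \cite{fan} is as follows. Sweep $i$ starts from $\rho=R_i-r$
and lasts $s_i$, and the next advance is allotted time $\tau_i$, where
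\begin{equation}\label{e:rec}
\begin{aligned}
s_i&=\frac{(R_i-r)(\lambda-1)}{V_T}, &\quad \delta_i&=2r-V_Ts_i,\\
\tau_i&=\frac{\delta_i}{V_s+V_T}, &\quad R_{i+1}&=R_i-V_s\tau_i .
\end{aligned}
\end{equation}
Let $N$ be the first index with $R_N\le2r$. The team performs sweeps
$0,\dots,N-1$ and the $N-1$ advances between them. Then it plays an end-game.
Put
\[
T_{last}=\Bigl(\frac{2\pi}{n}-2\alpha\Bigr)\frac{r}{V_s},\quad
F(R)=R+\frac{V_TR}{V_s}+V_TT_{last}.
\]
Set $\eta=0$ if $F(R_N)\le2r$, and $\eta=1$ otherwise. The end-game has three
steps.
\begin{enumerate}
\item An advance of duration $T_f$ takes the inner tips to $O$. Here
$T_f=R_N/V_s$ if $\eta=0$, and $T_f=\min\{R_N/V_s,\tau_{N-1}\}$ if $\eta=1$.
\item If $\eta=1$, the team makes a spiral sweep from $\rho=r$, then returns
the inner tips to $O$ in time $r(\lambda-1)/V_s$.
\item The team makes a circular sweep of width $2\alpha$ at $\rho=r$, which
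lasts $T_{last}$.
\end{enumerate}
The cap $\tau_{N-1}$ in step 1 is our only change to the protocol. It can only
shorten the search.

\begin{thm}\label{t:time}
Let $n$ be even, $R_0>2r$ and $V_s>V_c$, and assume (A1) and (A2). If $\eta=1$,
assume also that
\begin{equation}\label{e:star}
F\bigl(r(\lambda-1)\bigr)\le2r ,
\end{equation}
which always holds when $R_0\ge3r$ and $\gamma\le2\alpha$. Then the protocol
detects all evaders, and it lasts $T=T_{in}+T_{spiral}$, where
\begin{align}
T_{in}&=\frac{R_0-R_{N-1}}{V_s}+T_f+\frac{\eta r(\lambda-1)}{V_s},
\label{e:tin}\\
T_{spiral}&=\frac{2rN}{V_T}-(R_0-R_N)\Bigl(\frac1{V_s}+\frac1{V_T}\Bigr)
\notag\\
&\qquad+T_{last}+\frac{\eta r(\lambda-1)}{V_T}.\label{e:tsp}
\end{align}
With $c=(V_T+\lambda V_s)/(V_s+V_T)$ and $\delta_0=2r-(R_0-r)(\lambda-1)$,
\begin{equation}\label{e:closed}
R_i=r+\frac{2r-c^i\delta_0}{\lambda-1},\quad
N=\left\lceil\frac{\ln\bigl(r(3-\lambda)/\delta_0\bigr)}{\ln c}\right\rceil .
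\end{equation}
\end{thm}

\begin{proof}
By (\ref{e:rec}), $\delta_i=2r-(\lambda-1)(R_i-r)$, so
\[
\delta_{i+1}=\delta_i+(\lambda-1)V_s\tau_i=c\,\delta_i .
\]
Here $c>1$, and $\delta_0>0$ because $h<2r$. The condition $R_i\le2r$ is
equivalent to $\delta_i\ge r(3-\lambda)$, and it fails for $i=0$. This gives
(\ref{e:closed}), with $N\ge1$. Also $R_N>0$, since
$V_s\tau_{N-1}<2r<R_{N-1}$.

Next, $V_Ts_i+(V_s+V_T)\tau_i=2r$ and $V_s\tau_i=R_i-R_{i+1}$. Subtracting,
\begin{equation}\label{e:balance}
R_{i+1}=R_i-2r+V_T(s_i+\tau_i).
\end{equation}
The last two identities telescope to
\[
\sum_{i<k}\tau_i=\frac{R_0-R_k}{V_s},\quad
\sum_{i<k}(s_i+\tau_i)=\frac{2rk-R_0+R_k}{V_T}.
\]
The first sum with $k=N-1$, plus the end-game advances, is (\ref{e:tin}). The
second sum minus the first with $k=N$, plus the end-game sweeps, is
(\ref{e:tsp}).

Identity (\ref{e:balance}) also tracks the evaders. By Lemma~\ref{l:peel}, an
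undetected evader that starts sweep $i$ within $R_i$ ends it within
$R_{i+1}-V_T\tau_i$. It thus starts sweep $i+1$ within $R_{i+1}$. By induction,
all undetected evaders enter the end-game within $R_N-V_T\tau_{N-1}$.

\subsection{The End-game}

Suppose that the evaders are within $R$, and that an advance of duration
$R/V_s$ and the circular sweep follow. The evaders stay within $F(R)$. If
$F(R)\le2r$, Lemma~\ref{l:pincer} with $\rho=r$ shows that all are detected.

For $\eta=0$, apply this with $R=R_N$. For $\eta=1$, we have
$T_f\le\tau_{N-1}$, so the extra spiral starts with all evaders within
$R_N\le2r$. Lemma~\ref{l:peel} leaves them within $r(\lambda-1)$, and
(\ref{e:star}) lets us take $R=r(\lambda-1)$.

Finally, let $R_0\ge3r$ and $\gamma\le2\alpha$. Then $h<2r$ gives
$(\lambda-1)(1+V_T/V_s)<1$. Moreover $V_TT_{last}/r\le\ln\lambda<\lambda-1<1$.
Adding these inequalities gives (\ref{e:star}).
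\end{proof}

\subsection{Relation to the Original Statement}\label{s:limits}

\textbf{The formulas.} Our $N$ is \cite[(23)]{fan}. After substituting
(\ref{e:closed}), the first line of (\ref{e:tsp}) is \cite[(31)]{fan}, and the
first term of (\ref{e:tin}) is \cite[(26)]{fan}. The totals are
\cite[(37), (39)]{fan}, apart from the cap on $T_f$. The uncapped total is
therefore a valid upper bound under the hypotheses of Theorem~\ref{t:time}.

Three slips in \cite{fan} must be corrected in this comparison. In the last
term of (26), the factor $V_s+V_T$ needs the exponent $N-1$. Formula (27),
reused in (28), gives $R_N-r$ and not $R_N$. Formula (13), a rearrangement of
our (\ref{e:crit}), has the wrong sign.

\textbf{The end-game.} Suppose that no sensor reaches closer to $O$ than its
inner tip. An evader can wait just inside radius $R_{N-1}-2r$ and run outward
once sweep $N-1$ begins. After step 1 it is arbitrarily close to radius
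$R_N+V_T(T_f-\tau_{N-1})$. With $T_f=R_N/V_s$ and $R_N$ near $2r$, this is
beyond the outer tips. This is the reason for the cap.

Inequality (\ref{e:star}) says that the circular sweep passes the test of
\cite{fan} after the extra spiral, which is not checked there. It does not
follow from $V_s>V_c$ alone. Indeed,
$F(r(\lambda-1))=rh/(R_0-r)+V_TT_{last}$, and the first term tends to $2r$ as
$R_0\to2r$ and $V_s\to V_c$. The numerical example of \cite{fan}, with
$R_0=10r$ and $\alpha=10^\circ$, does satisfy our sufficient condition.

\textbf{Convention (A2) breaks the speed limit.} Sweep $i<N-1$ ends at
$\rho=R_i-r+V_Ts_i$, and the next starts at $R_{i+1}-r$. The distance between
these positions is $V_Ts_i+V_s\tau_i$. It cannot be covered in time $\tau_i$ at
speed $V_s$.

\textbf{Convention (A1) fails for real fans if $\gamma>0$.} Take a fan of radius
$2r$ with its apex at the inner tip. For $\rho>r$, the triangle inequality
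shows that the outer tip is its only point at distance at least $\rho+r$ from
$O$. In the first sweep the outer tips cover a total angle of at most
$2\pi-n\gamma$, so they miss some ray. An evader that runs out along this ray
at full speed from radius $R_0$ is not detected in that sweep. The tips then
move inward and never move outward faster than $V_T$, so it escapes. By
compactness, so does an evader that starts slightly inside the rim.

\subsection{A Protocol Within the Speed Limit}

We now drop (A2) and the end-game. For $\gamma=0$, the next theorem assumes
nothing about the sensors beyond their central lines. Define
\[
d=\frac{2rV_s}{V_s+V_T},\qquad x_0=R_0-r,\qquad x_{i+1}=\lambda x_i-d .
\]
Then $x_i=x^*-\lambda^i(x^*-x_0)$, where $x^*=d/(\lambda-1)$.

\begin{thm}\label{t:real}
Let $n$ be even and $R_0>2r$. Let the sensors have width $\gamma$, and let
$V_s$ exceed the critical speed for this $\gamma$. Put
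\[
M=\left\lceil\frac{1}{\ln\lambda}\,
\ln\frac{x^*-r/\lambda}{x^*-x_0}\right\rceil .
\]
Spiral sweeps from $x_0,\dots,x_{M-1}$ and finally from $r/\lambda$, joined by
radial advances at speed $V_s$, detect all evaders. The search lasts
$T_{in}+T_{spiral}$, where
\[
T_{in}=\frac{Md+x_M-r/\lambda}{V_s},\quad
T_{spiral}=\frac{V_sT_{in}+2r-R_0}{V_T}.
\]
\end{thm}

\begin{proof}
The condition $V_s>V_c$ says $x_0<x^*$. Hence $x_i$ decreases to $-\infty$, and
$M\ge1$ is the first index with $x_M\le r/\lambda$. Each advance has length $d$,
except the last. That one has length
$\lambda x_{M-1}-r/\lambda=d+x_M-r/\lambda\in(0,d]$. This gives $T_{in}$. The
distance $\rho$ starts at $R_0-r$ and ends at $r$, so
$V_TT_{spiral}-V_sT_{in}=2r-R_0$.

Suppose that a sweep from $x$ starts with the evaders within $x+r$, as the
first one does. By Lemma~\ref{l:peel}, those still undetected end it with
$|e|<\lambda x-r$. After an advance of length $\ell\le d$, they are within
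\[
\lambda x-r+V_T\ell/V_s\le(\lambda x-\ell)+r ,
\]
so the supposition holds for the next sweep. The last sweep has $x=r/\lambda$
and leaves $|e|<0$. No undetected evader remains.
\end{proof}

\section{Conclusions and Open Directions}

A spiral pincer sweep lowers the radius containing the evaders by $2r$, while
time raises it at rate $V_T$. Under (A1), (A2) and the stated end-game
provisions, this balance gives both the detection guarantee and the sweep time
of \cite{fan}. With full sectors and advances at speed $V_s$, it gives a
guarantee for every sensor that contains its central line.

That last guarantee makes no use of the fan's opening angle. It remains to
determine how much a real fan can lower the critical speed, for example if its
outer tip is kept beyond the evaders' front.

\end{document}
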